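# Wavelet Shrinkage Inverts the Radon Transform Nearly Optimally on the Lipschitz Deformations of Every Image

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wavelet-vaguelette shrinkage is nearly minimax over Besov balls, but a Besov ball is far larger than any family of images met in tomography. We compare shrinkage with the best of all methods that are told the image in advance, up to a small, unknown, volume-preserving Lipschitz deformation. Consider the planar Radon transform in white noise of small level $\sigma$, and any template $f$ supported in the unit square with $\sigma\le\|f\|_{L^2}\le1$. We prove that the worst mean-square error of shrinkage over the deformations of $f$ is at most $C(\ln 1/\sigma)^{2/5}$ times that of the best such method. The constant depends on the size of the deformations but not on $f$. For small enough deformations, no method that is not told the template achieves a smaller order uniformly in $f$. It follows that the Besov smoothness of one image, capped at one, fixes the best exponent of convergence of all algorithms on its deformations. With a larger power of the logarithm, the comparison also holds on average over one fixed random deformation. If the deformations have uniformly Hölder derivatives, it fails by a power of $\sigma$ for every template-free method. The results extend to homogeneous operators of order $0<\alpha<d/2$ in dimension $d\ge2$.

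*Index Terms*—Wavelets, Radon transform, wavelet shrinkage, deformable templates, minimax risk, positron emission tomography.

## I. INTRODUCTION

Tomographic images are computed from line integrals, and the computation amplifies noise. The planar Radon transform is the case $d=2$, $\alpha=1/2$ of a linear operator $A$, with values in a Hilbert space $\mathcal Y$, for which

$$\|Ag\|_{\mathcal Y}^2=\int_{\mathbb R^d}|\xi|^{-2\alpha}|\widehat g(\xi)|^2\,d\xi .\tag{1}$$

Unless we say otherwise, $d\ge2$ and $0<\alpha<d/2$. After normalization, this covers integration over planes of any dimension from $1$ to $d-1$. The data are

$$Y=Ag+\sigma W,\tag{2}$$

where $W$ is Gaussian white noise.

Donoho [8] showed that shrinking the wavelet coefficients of $g$, read from $Y$ by means of vaguelettes, attains minimax rates over Besov balls. Lee and Lucier [14] derived a version of this method from a variational problem and averaged it over translations and rotations. They chose its threshold from two Besov parameters measured on a single image, noting that these change little among images of one type.

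Do these parameters describe the difficulty of the imaging problem, or only the behavior of one algorithm? An atlas or an earlier scan says much more than a Besov norm, and a method that used it might be far more accurate. Lower bounds over Besov balls do not exclude this.

In this paper we answer the question when a *type* consists of the small Lipschitz deformations of one template. Let $G_\epsilon$ be the set of measure-preserving maps $\varphi=\mathrm{id}+v$ of $\mathbb R^d$ with $\sup|v|\le\epsilon$ and $\operatorname{Lip}v\le\epsilon$. Put

$$\mathcal T_\epsilon(f)=\{f\circ\varphi:\varphi\in G_\epsilon\},\qquad R_\epsilon(f,\sigma)=\inf_{\tilde g}\sup_{g\in\mathcal T_\epsilon(f)}\mathbb E_g\|\tilde g-g\|_{L^2}^2 .$$

The infimum is over all estimators, including those designed for $f$.

Our main result (Theorem 1) concerns the estimator $\tilde f^*$ of [14], with parameters that do not depend on the image. For $\epsilon\le1/2$, $\sigma\le1/3$, and every $f$ supported in the unit cube with $\sigma\le\|f\|_{L^2}\le1$,

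$$\sup_{g\in\mathcal T_\epsilon(f)}\mathbb E_g\|\tilde f^*-g\|_{L^2}^2\le C\epsilon^{-2}\,(\ln1/\sigma)^{2/(d+2\alpha+2)}\,R_\epsilon(f,\sigma).\tag{3}$$

No smoothness or sparsity of $f$ is assumed, and $C$ does not depend on $f$. Thus one estimator is nearly minimax over all unions of types at once. Moreover, the smoothness index measured in [14], capped at one, gives the best exponent that any algorithm can attain on the type (Section VII).

Three further theorems show how far this goes. Theorem 2 replaces the worst deformation by one fixed random deformation, at the cost of more logarithms. Theorem 3 shows that, for small $\epsilon$, no template-free method can improve the power of the logarithm in (3). Theorem 4 shows that for deformations with uniformly Hölder derivatives, every template-free method loses a power of $\sigma$ on some template.

Earlier optimality results treat particular classes. Johnstone and Paul [11] obtain exact adaptive rates over Besov bodies, del Álamo and Munk [6] treat bounded variation, and Korostelev and Tsybakov [13] treat regions with Lipschitz or smoother boundaries. Candès and Donoho [2] show that curvelets improve the planar rate from $\sigma^{2/3}$ to nearly $\sigma^{4/5}$ for $C^2$ edges. Maximal spaces [4], [5] describe where a given algorithm attains a given rate, and Fraysse [10] studies rates for generic members of a smoothness space.

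The closest general results are those of Donoho [7] and of Donoho and Johnstone [9]. There, shrinkage is nearly optimal over classes that are closed under changing the signs and reducing the sizes of wavelet coefficients, and a logarithmic loss relative to a coefficientwise oracle is unavoidable. That hypothesis is stated in the wavelet basis itself, and types do not satisfy it: all members of a type have the same histogram, for example. Our comparison class is defined without reference to any basis.

Template-based tomography is developed in [1] and [3]. Competing with an oracle that knows the unknown up to a relabeling is an idea we take from distribution estimation [16]. The local resolution of Section IV is a variant of the ideal variable bandwidth of [15], and the lower bounds use the methods of Assouad and Fano [18]. We treat continuous data only and report no computations.

## II. PRELIMINARIES

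Functions are real, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$. Balls are open, and $\kappa B$ is the concentric dilate of $B$. We always take $0<\sigma\le1/3$ and $0<\epsilon\le1/2$, and write

$$D=d+2\alpha,\qquad \nu=\frac2{D+2},\qquad q=2-2\nu=\frac{2D}{D+2},\qquad \Lambda=\ln\frac1\sigma .$$

Note that $1<q<2$. Positive constants $c$ and $C$ depend only on $d$, $\alpha$, and the wavelets, unless a subscript indicates otherwise.

An *image* is a nonzero function $f$ that vanishes outside $[0,1]^d$ and has $\|f\|\le1$. Each $\varphi\in G_\epsilon$ is a homeomorphism, and $\varphi$ and $\varphi^{-1}$ are $2$-Lipschitz. Members of $\mathcal T_\epsilon(f)$ have norm $\|f\|$ and vanish outside $\Omega=[-1,2]^d$.

If $h$ vanishes outside a set $E$, then $|\widehat h|^2\le|E|\,\|h\|^2$. Splitting (1) at $|\xi|=|E|^{-1/d}$ and using $2\alpha<d$ gives

$$\|Ah\|_{\mathcal Y}\le C|E|^{\alpha/d}\|h\|.\tag{4}$$

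For $u$ in the Sobolev space $H^\alpha$, let $|u|_\alpha^2=\int|\xi|^{2\alpha}|\widehat u|^2$. The *vaguelette* $U$ of $u$ is the image under $A$ of the distribution with Fourier transform $|\xi|^{2\alpha}\widehat u$. Let $y(u)$ be the pairing of $Y$ with $U$. By (1),

$$y(u)\sim\text{Normal}\big(\langle g,u\rangle,\ \sigma^2|u|_\alpha^2\big).\tag{5}$$

We fix a nonnegative $\zeta\in C_c^\infty(B(0,1))$ with integral one, and put $\zeta_s=s^{-d}\zeta(\cdot/s)$. The filtered backprojection $Y_s(x)=y(\zeta_s(x-\cdot))$ has mean $g*\zeta_s(x)$ and variance $C\sigma^2s^{-D}$.

## III. WAVELETS AND SHRINKAGE

We use a compactly supported orthonormal wavelet basis. It consists of scaling functions $\Phi_l=\Phi(\cdot-l)$ and wavelets $\psi_\lambda=2^{kd/2}\psi^{(i)}(2^k\cdot-j)$, where $\lambda=(k,j,i)$ and $k\ge0$. We require only that $\Phi,\psi^{(i)}\in H^\alpha$ and $\int\psi^{(i)}=0$.

Let $Q_\lambda=2^{-k}(j+[0,1)^d)$. For a dyadic cube $Q$ of side $\ell(Q)$, let $B_Q$ be the concentric ball of radius $\rho\ell(Q)$. We fix $\rho\ge\sqrt d$ so that $\psi_\lambda$ is supported in $B_{Q_\lambda}$. Then $Q\subset P$ implies $B_Q\subset B_P$.

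With $S_\mu(x)=\operatorname{sign}(x)(|x|-\mu)_+$, the estimator of [14, (26)] is

$$\tilde f^*=\sum_l y(\Phi_l)\Phi_l+\sum_{\lambda:\,k<m}S_{\gamma2^{k\alpha}}\big(y(\psi_\lambda)\big)\psi_\lambda ,\tag{6}$$

where only basis functions whose supports meet $\Omega$ are used. We choose

$$m=\lceil\alpha^{-1}\log_2(1/\sigma)\rceil,\qquad \gamma=c_\psi\,\sigma\sqrt{2Dm\ln2},\qquad c_\psi=\max\big(1,\max_i|\psi^{(i)}|_\alpha\big).$$

If $X$ is normal with mean $\theta$ and standard deviation $\tau\le\mu$, then (see [9] or [14, Section IX])

$$\mathbb E|S_\mu(X)-\theta|^2\le2\min(\theta^2,\mu^2)+\tau^2e^{-\mu^2/(2\tau^2)}.$$

Suppose $g$ vanishes outside $\Omega$ and $\|g\|\le1$, and put $\theta_\lambda=\langle g,\psi_\lambda\rangle$. The exponential terms sum to at most $C\sigma^2\sum_{k<m}2^{kD}2^{-mD}\le C\sigma^2$. For $k\ge m$ we have $|\theta_\lambda|\le1\le\gamma2^{k\alpha}$. Hence

$$\mathbb E_g\|\tilde f^*-g\|^2\le C\sum_\lambda\min\big(\theta_\lambda^2,\gamma^22^{2k\alpha}\big)+C\sigma^2,\tag{7}$$

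with the sum taken over all levels.

## IV. LOCAL RESOLUTION

In this section $\gamma>0$ is arbitrary. Let $f\in L^2$ be nonzero and compactly supported, and put

$$\operatorname{osc}(f,B)=\min_{a\in\mathbb R}\|f-a\|_{L^2(B)}.$$

The function $t\mapsto t^\alpha\operatorname{osc}(f,B(x,t))$ is continuous, runs from $0$ to $\infty$, and increases strictly where it is positive. We may therefore define the *local resolution* $r_\gamma(x)$, and from it $N(f,\gamma)$, by

$$r_\gamma(x)^\alpha\operatorname{osc}\big(f,B(x,r_\gamma(x))\big)=\gamma,\qquad N(f,\gamma)=\int_{\mathbb R^d}r_\gamma(x)^{-D}\,dx .\tag{8}$$

This is a basis-free counterpart of the weighted count of large coefficients in [14, Section X].

Since $B(x,t)\subset B(x',t+|x-x'|)$, the function $r_\gamma$ is $1$-Lipschitz. It increases with $\gamma$, and

$$r_\gamma(x)\ge\max\big((\gamma/\|f\|)^{1/\alpha},\ \operatorname{dist}(x,\operatorname{supp}f)\big).\tag{9}$$

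So $N$ is finite and decreases in $\gamma$. It is unchanged by rigid motions.

For $\varphi\in G_\epsilon$ we have $\operatorname{osc}(f\circ\varphi,B(x,t))\le\operatorname{osc}(f,B(\varphi(x),2t))$. Thus the resolution of $f$ at $\varphi(x)$ is at most twice that of $f\circ\varphi$ at $x$, and

$$N(f\circ\varphi,\gamma)\le2^DN(f,\gamma).\tag{10}$$

Fix $r_0\ge\sqrt d$ with $|B(0,r_0)|\ge2$ and $r_0^{2\alpha}\ge2$. If $f$ is an image and $x\in[0,1]^d$, then $\operatorname{osc}(f,B(x,r_0))^2\ge\|f\|^2/2$. Hence

$$\gamma\le\|f\|\quad\Longrightarrow\quad r_\gamma\le r_0\ \text{on }[0,1]^d\quad\text{and}\quad N(f,\gamma)\ge c.\tag{11}$$

**Lemma 1.** *For every image $f$ there are finitely many balls $B_j=B(x_j,r_j)$, with $r_j=r_\gamma(x_j)$, such that the dilates $dB_j$ are disjoint and $N(f,\gamma)\le C\sum_jr_j^{-2\alpha}$. If $\gamma\le\|f\|$, then all $r_j\le r_0$.*

*Proof.* Write $r=r_\gamma$ and $F_1=\mathbb R^d$. While the closed set $F_j$ is nonempty, let $x_j$ minimize $r$ on it, which is possible by (9). Put

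$$E_j=\{x\in F_j:|x-x_j|<d\,(r(x)+r_j)\},\qquad F_{j+1}=F_j\setminus E_j .$$

The balls $dB_j$ are disjoint. On $E_j$ we have $r(x)\ge\max(r_j,|x-x_j|/(2d))$. Since $\alpha>0$, this gives $\int_{E_j}r^{-D}\le Cr_j^{-2\alpha}$.

Every $B_j$ meets the unit cube. If some $r_j\ge\sqrt d$, then $dB_j$ contains the cube, so $B_j$ is the only ball and $r_j=\min r$. Otherwise the balls lie in a bounded set and have radii bounded below, so the process stops. In both cases the $E_j$ cover $\mathbb R^d$, and (11) gives the last claim. ∎

In particular,

$$\gamma^2N(f,\gamma)\le C\sum_j\operatorname{osc}(f,B_j)^2\le C\|f\|^2.\tag{12}$$

The next lemma says that, at every threshold, lowering the threshold increases $N$ by a definite power. It produces the sharp exponent in (3).

**Lemma 2.** *For every image $f$ and every $K\ge1$, $N(f,\gamma)\ge cK^qN(f,K\gamma)$.*

*Proof.* Let $B$, of radius $t$, be one of the balls of Lemma 1 for the threshold $K\gamma$. Write $r=r_\gamma$ and $J=t^{2\alpha}\int_{2B}r^{-D}$. Since $r\le r_{K\gamma}\le2t$ on $B$, we have $J\ge c$. The balls $2B$ are disjoint, so it suffices to show that $J\ge cK^q$.

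We smooth $f$ at its own resolution by setting $u(x)=(f*\zeta_{r(x)/4})(x)$. The derivatives of $\zeta_s(x-\cdot)$ in $x$ and $s$ have mean zero, so

$$|\nabla_{x,s}(f*\zeta_s)(x)|\le Cs^{-1-d/2}\operatorname{osc}(f,B(x,s)).$$

As $r$ is $1$-Lipschitz, $|\nabla u|\le C\gamma r^{-1-D/2}=C\gamma r^{-D/q}$ almost everywhere. Because $q>2d/(d+2)$, the Sobolev–Poincaré inequality gives

$$\operatorname{osc}(u,B)\le Ct^{1+d/2-d/q}\|\nabla u\|_{L^q(B)}\le C\gamma t^{-\alpha}J^{1/q}.\tag{13}$$

Next we bound $f-u$. For $z\in\mathbb R^d$, let $B_z=B(z,r(z)/4)$ and let $a_z$ be the mean of $f$ on $B(z,r(z))$. If $x\in B_z$, then $\frac34r(z)\le r(x)\le\frac54r(z)$, so $B(x,r(x)/4)\subset B(z,r(z))$. By the Cauchy–Schwarz inequality, $|u(x)-a_z|\le C\gamma r(z)^{-D/2}$. Therefore

$$\int_{B_z}|f-u|^2\le C\gamma^2r(z)^{-2\alpha}.$$

Multiply by $r(z)^{-d}$ and integrate over $z\in2B$. If $x\in B$ and $|z-x|<r(x)/5$, then $z\in2B$, $x\in B_z$, and $r(z)\le\frac65r(x)$. Each $x\in B$ thus receives weight at least $c$, and

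$$\|f-u\|_{L^2(B)}\le C\gamma t^{-\alpha}J^{1/2}.\tag{14}$$

Finally, $\operatorname{osc}(f,B)=K\gamma t^{-\alpha}$. So (13) and (14) give $K\le C(J^{1/q}+J^{1/2})\le CJ^{1/q}$, because $J\ge c$ and $q<2$. ∎

**Lemma 3.** *If $g\in L^2$ is nonzero and compactly supported, with wavelet coefficients $\theta_\lambda$, then*

$$\sum_\lambda\min\big(\theta_\lambda^2,\gamma^22^{2k\alpha}\big)\le C\gamma^2N(g,\gamma).$$

*Proof.* Let $\mathcal S$ be the set of dyadic cubes, of all sizes, with $(\rho\ell(Q))^\alpha\operatorname{osc}(g,B_Q)>\gamma$. On such a cube the resolution of $g$ is at most $2\rho\ell(Q)$. Summing a geometric series at each point,

$$\sum_{Q\in\mathcal S}\ell(Q)^{-2\alpha}=\int\sum_{Q\in\mathcal S,\ Q\ni x}\ell(Q)^{-D}\,dx\le CN(g,\gamma).\tag{15}$$

This bounds the terms with $Q_\lambda\in\mathcal S$.

If $Q_\lambda\notin\mathcal S$ and $\theta_\lambda\ne0$, then $\operatorname{osc}(g,B_{Q_\lambda})>0$, so all large ancestors of $Q_\lambda$ are in $\mathcal S$. Hence $Q_\lambda$ lies in a cube $P\notin\mathcal S$ whose parent is in $\mathcal S$. The wavelets have mean zero, so Bessel's inequality gives

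$$\sum_{Q_\lambda\subset P}\theta_\lambda^2\le\operatorname{osc}(g,B_P)^2\le\gamma^2\ell(P)^{-2\alpha}.$$

Each cube has $2^d$ children, so (15) bounds the sum over $P$ as well. ∎

## V. DEFORMATIONS

We now show that wherever an image oscillates, a small incompressible motion changes it by a prescribed amount.

Choose $\chi\in C_c^\infty(B(0,d))$ equal to one near $[-1,1]^d$. For each coordinate $i$, pick $i'\ne i$ and put

$$V_i=\partial_{i'}(x_{i'}\chi)\,e_i-\partial_i(x_{i'}\chi)\,e_{i'} .$$

This field is divergence-free and equals $e_i$ on $[-1,1]^d$. For $B=B(x_0,r)$, let $T_{B,i}^t$ be the flow of $rV_i((\cdot-x_0)/r)$. It is smooth, preserves measure, and is the identity outside $dB$. For a constant $C_0\ge1$ and $0\le t\le1$,

$$\operatorname{Lip}(T^t_{B,i}-\mathrm{id})\le C_0t,\qquad\sup|T^t_{B,i}-\mathrm{id}|\le C_0tr.\tag{16}$$

Flows on balls with disjoint dilates $dB$ can be applied simultaneously. Then (16) holds with the largest $t$ and $r$ involved.

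**Lemma 4.** *Let $F\in L^2$, let $B$ be a ball, and let $0<\tau\le1$. For some $i$, the function $t\mapsto\|F\circ T_{B,i}^t-F\|$ takes on $[0,\tau]$ every value between $0$ and $\tau\operatorname{osc}(F,B)/(3\sqrt d)$.*

*Proof.* Let $Q=x_0+[-r,r]^d\supset B$. The variance of a function on a product space is at most the sum of its mean variances in the separate coordinates. Hence

$$\operatorname{osc}(F,B)^2\le\sum_{i=1}^d\frac12\int_0^2\int_{Q\cap(Q-tre_i)}|F(x+tre_i)-F(x)|^2\,dx\,dt .$$

In the inner integral, $x+tre_i=T^t_{B,i}(x)$. So $\|F\circ T^t_{B,i}-F\|\ge\operatorname{osc}(F,B)/\sqrt d$ for some $i$ and some $t\le2$.

The flow acts on $L^2$ as a strongly continuous group of isometries, so this norm is continuous and subadditive in $t$. Replace $t$ by $t/n$, where $n=\lceil2/\tau\rceil\le3/\tau$, and apply the intermediate value theorem. ∎

The following is a standard form of the inequalities of Assouad and Fano.

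**Lemma 5.** *Let $h_1,\dots,h_n$ vanish outside disjoint sets $E_1,\dots,E_n$, with $\|Ah_j\|_{\mathcal Y}\le\kappa\sigma$ and $\kappa\le1$. In (2), let $g=g_0+\sum_j\omega_jh_j$, with independent fair bits $\omega_j\in\{0,1\}$. Then every estimator satisfies*

$$\mathbb E\|\tilde g-g\|^2\ge\tfrac1{14}\sum_j\|h_j\|^2 .$$

*If all $\|h_j\|=\Delta>0$, then also $\mathbb P(\|\tilde g-g\|^2\le n\Delta^2/16)\le\kappa^2+6/n$.*

*Proof.* Guess $\omega_j$ according to which of $g_0$ and $g_0+h_j$ is nearer to $\tilde g$ in $L^2(E_j)$. A wrong guess costs at least $\|h_j\|^2/4$. Even given the other bits, the guess must separate two Gaussian means at most one standard deviation apart. It is therefore wrong with probability at least $0.3$, which proves the first claim.

The mutual information of $\omega$ and $Y$ satisfies

$$I\le\frac1{2\sigma^2}\,\mathbb E\Big\|\sum_j(\omega_j-\tfrac12)Ah_j\Big\|_{\mathcal Y}^2\le\frac{n\kappa^2}8 .$$

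Let $P$ be the probability that at most $n/4$ guesses are wrong. If $\omega$ and $Y$ were independent, this event would have probability at most $e^{-n/8}$. The data-processing inequality gives $I\ge Pn/8-\ln2$, and the second claim follows. ∎

## VI. ERROR ESTIMATES

**Theorem 1.** *Let $d\ge2$, $0<\alpha<d/2$, $0<\epsilon\le1/2$, and $0<\sigma\le1/3$. For every image $f$ with $\|f\|\ge\sigma$,*

$$c\,\epsilon^2\sigma^2N(f,\sigma)\le R_\epsilon(f,\sigma)\le\sup_{g\in\mathcal T_\epsilon(f)}\mathbb E_g\|\tilde f^*-g\|^2\le C\Lambda^\nu\sigma^2N(f,\sigma).$$

*The same holds if (6) is averaged over any translations and rotations of the wavelet basis.*

*Proof.* Take the balls $B_j$ of Lemma 1 with threshold $\sigma$. They satisfy $\operatorname{osc}(f,B_j)=\sigma r_j^{-\alpha}$ and $r_j\le r_0$. Lemma 4 with $\tau=\epsilon/(C_0r_0)$ gives flow maps $T_j$ on $dB_j$ such that $h_j=f\circ T_j-f$ has

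$$\|h_j\|=c\,\epsilon\sigma r_j^{-\alpha}.$$

By (4), we may take $c$ so small that $\|Ah_j\|_{\mathcal Y}\le\sigma$. By (16), applying any subset of the $T_j$ gives a member of $G_\epsilon$. So every $f+\sum_j\omega_jh_j$ lies in $\mathcal T_\epsilon(f)$, and Lemmas 5 and 1 give the first inequality.

The second inequality holds by definition. For the third, let $\gamma$ be as in Section III. By (7), Lemma 3, and (10),

$$\mathbb E_g\|\tilde f^*-g\|^2\le C\gamma^2N(f,\gamma)+C\sigma^2 .$$

Lemma 2, with $K=\gamma/\sigma\le C\Lambda^{1/2}$, gives

$$\gamma^2N(f,\gamma)\le CK^{2-q}\sigma^2N(f,\sigma)\le C\Lambda^\nu\sigma^2N(f,\sigma).$$

The term $C\sigma^2$ is absorbed by (11). The argument applies with the same constants to a rigidly moved basis, and convexity of the loss extends the bound to averages. ∎

This proves (3). Now let $\mathcal F$ be any set of images, at least one of which has norm at least $\sigma$. Images of smaller norm give error at most $C\sigma^2$, by (7). Hence $\tilde f^*$ is within a factor $C\epsilon^{-2}\Lambda^\nu$ of the minimax risk over $\bigcup_{f\in\mathcal F}\mathcal T_\epsilon(f)$. No convexity or compactness of $\mathcal F$ is needed.

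## VII. BESOV SPACES

The spaces singled out in [14] are $B^\beta_{p,p}(\mathbb R^d)$ with $p=D/(\beta+D/2)$. Let $\beta(f)$ be the supremum of the $\beta\in(0,1)$ for which $f$ belongs to this space, and put $\beta(f)=0$ if there are none.

**Corollary.** *For every image $f$ and every fixed $\epsilon$,*

$$\liminf_{\sigma\to0}\frac{\ln R_\epsilon(f,\sigma)}{\ln\sigma}=\frac{2\beta(f)}{\beta(f)+d/2+\alpha}.$$

*Proof.* Let $0<\beta<1$, so that $q<p<2$. The inequality $t>r_\gamma(x)$ is equivalent to $\gamma<t^\alpha\operatorname{osc}(f,B(x,t))$. Writing $r^{-D}=D\int_r^\infty t^{-D-1}dt$, we obtain

$$\int_0^\infty\gamma^{p-1}N(f,\gamma)\,d\gamma=\frac Dp\int_0^\infty\!\!\int\big(t^{-d/2}\operatorname{osc}(f,B(x,t))\big)^p\,dx\,\frac{dt}{t^{1+\beta p}} .$$

The part $\gamma>1$ on the left is finite by (12). The part $t>1$ on the right is at most $C\int_1^\infty t^{\alpha(p-2)-1}dt<\infty$.

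When $d(1/p-1/2)<\beta<1$, a function in $L^2\cap L^p$ lies in $B^\beta_{p,p}$ exactly when the part $t<1$ is finite [17, Section 3.5.1]. Here $d(1/p-1/2)=d\beta/D<\beta$. So $f\in B^\beta_{p,p}$ if and only if $\int_0^1\gamma^{p-1}N(f,\gamma)\,d\gamma<\infty$.

Let $p^*=\limsup_{\gamma\to0}\ln N(f,\gamma)/\ln(1/\gamma)$. It lies in $[q,2]$ by Lemma 2 and (12). As $N$ is monotone, the last integral converges for $p>p^*$ and diverges for $p<p^*$. Thus $p^*=D/(\beta(f)+D/2)$, and Theorem 1 shows that the lower limit equals $2-p^*$. ∎

As an example, take the Radon transform of a planar phantom that is constant on each of finitely many Lipschitz regions. The resolution is everywhere at least $c\gamma^{2/3}$ and at least the distance to the edges. It is at most $C\gamma^{2/3}$ on a strip of width $\gamma^{2/3}$ along an edge. (Here the constants depend on $f$.) So $N(f,\gamma)$ has order $\gamma^{-4/3}$, which gives $p^*=4/3$ and $\beta(f)=3/4$. The values measured in [14] were $p=1.3189$ and $\beta\approx0.7745$. No algorithm has error $o(\sigma^{2/3})$ on the type of such a phantom, even if the phantom is known.

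## VIII. RANDOM DEFORMATIONS

The deformations in Section VI were chosen with knowledge of $f$ and $\sigma$. A single random deformation does nearly as well.

**Theorem 2.** *For each $\epsilon$ there is a random $\varphi\in G_\epsilon$, whose law depends on neither $f$ nor $\sigma$, with the following properties. Let $f$ be an image, and let $g=f\circ\varphi$ in (2), with $W$ independent of $\varphi$.*

*(a) If $\|f\|\ge\sigma$, then every estimator satisfies $\mathbb E\|\tilde g-g\|^2\ge c\epsilon^2\Lambda^{-5}\sigma^2N(f,\sigma)$.*

*(b) Let $f$ be bounded, and let estimators $\tilde g_\sigma$ be given for $\sigma=2^{-2},2^{-3},\dots$. Almost surely, $\|\tilde g_\sigma-g\|^2\ge c\epsilon^2\Lambda^{-5}\sigma^2N(f,\sigma)$ for all but finitely many of these $\sigma$.*

*Proof. Construction.* Fix an integer $k_0$ with $2^{-k_0}\ge16r_0$. For $k\ge k_0$, put $\tau_k=c_1\epsilon(k-k_0+1)^{-2}$. Split the lattice $\Gamma_k=(2d)^{-1}2^{-k}\mathbb Z^d$ into the $M=(2d)^{2d}$ cosets of $2d\,2^{-k}\mathbb Z^d$. The balls of radius $2^{-k}$ centered on one coset have disjoint dilates $dB$.

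Call each coset a *step* of level $k$, and number the steps in order of increasing level. At step $n$, let $\Psi_n$ apply $T^{t_B}_{B,i_B}$ on each of its balls. Here $i_B$ is uniform on $\{1,\dots,d\}$, $t_B$ is uniform on $[0,\tau_k]$, and all these variables are independent. Put $\Theta_n=\Psi_1\circ\cdots\circ\Psi_{n-1}$.

Under composition, the quantities $1+\operatorname{Lip}(\cdot-\mathrm{id})$ are submultiplicative and displacements are subadditive. So for small $c_1$, (16) shows that the $\Theta_n$ lie in $G_\epsilon$ and converge uniformly to some $\varphi\in G_\epsilon$. In the same way, $\varphi=\Theta_n\circ\Psi_n\circ\Xi_n$, where $\Xi_n\in G_\epsilon$ depends only on later steps. We also take $c_1$ so small that the steps of level $k$ together move no point by more than $2^{-k}/4$.

*Choice of a step.* Take the balls $B_j$ of Lemma 1 with threshold $\sigma$, and assign to $B_j$ the level $k$ with $8r_j\le2^{-k}<16r_j$. By (9), $k_0\le k\le C\Lambda$. So some level $k$ has $n_0$ balls, where

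$$n_0\,2^{2k\alpha}\ge cN(f,\sigma)/\Lambda.\tag{17}$$

Let $n'$ be the first step of that level. For each of these balls, let $B'_j$ be the ball of radius $2^{-k}$ centered at a point of $\Gamma_k$ nearest to $\Theta_{n'}^{-1}(x_j)$. For every step $n$ of level $k$, the set $\Theta_n^{-1}(B_j)$ lies within $2r_j+2^{-k}/4$ of $\Theta_{n'}^{-1}(x_j)$, and hence in $B_j'$.

These sets are disjoint, so by comparison of volumes at most $16^d$ indices share one ball $B_j'$. Therefore some step $n$ of level $k$, determined by $\Theta_{n'}$, uses $n_1=\lceil n_0/(16^dM)\rceil$ distinct balls $B'_j$.

Condition on all the other steps, and put $F=f\circ\Theta_n$. Each of these $n_1$ balls $B$ has $\operatorname{osc}(F,B)\ge\sigma2^{k\alpha}$. Since $\tau_k\ge c\epsilon\Lambda^{-2}$, Lemma 4 gives a direction $i(B)$ and a time $0<v_B\le\tau_k/2$ with

$$\|F\circ T_{B,i(B)}^{v_B}-F\|=\Delta:=c_2\,\epsilon\Lambda^{-2}\sigma2^{k\alpha}.$$

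*Extraction of bits.* Write $t_B=(2l_B+\omega_B)v_B+s_B$, where $l_B$ is an integer, $\omega_B\in\{0,1\}$, and $0\le s_B<v_B$. Call $B$ *live* if $i_B=i(B)$ and $(2l_B+2)v_B\le\tau_k$. The balls are live independently, each with probability at least $1/(2d)$.

Condition further on everything except the bits $\omega_B$ of the live balls. These bits are then independent and fair, and $g=g_0+\sum_{B\text{ live}}\omega_Bh_B$, where

$$h_B=\big(F\circ T^{v_B}_{B,i(B)}-F\big)\circ T_{B,i(B)}^{2l_Bv_B+s_B}\circ\Xi_n .$$

The $h_B$ have norm $\Delta$ and vanish outside the disjoint sets $\Xi_n^{-1}(dB)$, which have measure $C2^{-kd}$. By (4), $\|Ah_B\|_{\mathcal Y}\le\sigma/\Lambda$ if $c_2$ is small. Lemma 5 bounds the mean error below by $cn_1\Delta^2$, and (17) gives (a).

By Chebyshev's inequality, at least $n_1/(4d)$ balls are live, except with probability $C/n_1$. So by the second part of Lemma 5, the inequality in (b) fails with probability at most $\Lambda^{-2}+C/n_1$.

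If $f$ is bounded, then (8) gives $r_j\ge c_f\sigma^{2/D}$. Since $4\alpha<D$, it follows that $2^{2k\alpha}\le C_f/\sigma$. Lemma 2 and (11) give $N(f,\sigma)\ge c_f\sigma^{-q}$. By (17), $n_1\ge c_f\sigma^{1-q}/\Lambda$. As $q>1$, the failure probabilities are summable over dyadic $\sigma$, and the Borel–Cantelli lemma proves (b). ∎

Part (a) can be integrated over $f$. Suppose $f$ is drawn from any distribution on images of norm at least $\sigma$ and is then deformed by an independent $\varphi$. The mean error of $\tilde f^*$ is at most $C\epsilon^{-2}\Lambda^{5+\nu}$ times the Bayes risk. This limits the advantage of any reconstruction method learned from such a population.

## IX. THE VALUE OF A TEMPLATE

The logarithm in Theorem 1 is the true price of not knowing the template. To prove this, we place a barely detectable spot on a faint ramp. Someone who knows the template knows the gray level at which to look for the spot.

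**Theorem 3.** *There are $\epsilon_0,\sigma_0>0$ with the following property. For $\epsilon\le\epsilon_0$, $\sigma\le\sigma_0$, and every estimator $\tilde g$, there is a smooth image $f$, with $|f|\le1$ and $\|f\|\ge\sigma$, such that*

$$\mathbb E_f\|\tilde g-f\|^2\ge c\Lambda^\nu R_\epsilon(f,\sigma).$$

*Proof.* Throughout, $\sigma$ is small. Put

$$h=\sigma^{1/D},\qquad\eta=\frac\alpha{D+2},\qquad\delta=h^\eta,\qquad t^2=(2d-\eta)\ln\frac1h,$$

$$\Sigma=\sigma h^{-\alpha},\qquad a=\sigma\Lambda\delta^{-1-D/2}=\sigma\Lambda h^{-\alpha/2}=o(\Sigma).$$

Fix $w\in C_c^\infty(B(0,1))$ with $\|Aw\|_{\mathcal Y}=1$. Fix $b\in C_c^\infty((0,1)^d)$ with $b(x)=x_1$ on $[1/5,4/5]^d$. For $z$ in a grid $Z$ of spacing $2h$ in $[2/5,3/5]^d$, let

$$w_z=\sigma t\,h^{-D/2}w\big((\cdot-z)/h\big),\qquad f_z=ab+w_z.\tag{18}$$

Then $\|Aw_z\|_{\mathcal Y}=\sigma t$, and both $\|w_z\|$ and $\|f_z\|$ have order $t\Sigma$. The $f_z$ are images of the required kind.

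*Without the template.* Let $z$ be uniform on $Z$. Comparison with the data generated by $ab$ shows that the mutual information of $z$ and $Y$ is at most $t^2/2=(d-\eta/2)\ln(1/h)$. On the other hand, $\ln\#Z\ge d\ln(1/h)-C$. By Fano's inequality, every guess of $z$ is wrong with probability at least $\eta/(4d)$. The $w_z$ have disjoint supports, so for some $z$,

$$\mathbb E_{f_z}\|\tilde g-f_z\|^2\ge ct^2\Sigma^2 .$$

Since $t^2$ has order $\Lambda$ and $R_\epsilon$ increases with $\epsilon$, it remains to prove that for every $z$,

$$R_{\epsilon_0}(f_z,\sigma)\le Ct^{2-2\nu}\Sigma^2.\tag{19}$$

*With the template.* Fix $0<\kappa<1/4$ with $(1-4\kappa)^2(d-\eta/2)>d-\eta$. By (1), duality, and density, there is $u\in C_c^\infty$ with $|u|_\alpha=1$ and $\langle w,u\rangle>1-\kappa$. Put $u_x=h^{\alpha-d/2}u((\cdot-x)/h)$, so that $y(u_x)$ has variance $\sigma^2$.

Let $X=\epsilon_0h\mathbb Z^d\cap B(z,2\epsilon_0)$. Let $g=f_z\circ\varphi$ with $\varphi\in G_{\epsilon_0}$, put $z^*=\varphi^{-1}(z)$, and let $x^*\in X$ be nearest to $z^*$. Then

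$$\big(\varphi(x^*+hv)-z\big)/h=v+O\big(\epsilon_0(1+|v|)\big).$$

We can therefore fix $\epsilon_0\le1/20$, independently of $\sigma$, $z$, and $\varphi$, so that

$$\langle w_z\circ\varphi,u_{x^*}\rangle\ge(1-2\kappa)\sigma t.\tag{20}$$

The estimator has three stages.

*First, read the ramp.* For $x\in X$, the backprojection $Y_\delta(x)$ has standard deviation $Ca\delta/\Lambda$. The ramp contributes $a\varphi_1(x)+O(a\delta)$ to its mean. The spot contributes at most

$$C\delta^{-d}\|w_z\|_{L^1}\le C\sigma t\,\delta^{-D/2}(h/\delta)^{d/2-\alpha}\le Ca\delta .$$

Keep those $x\in X$ with $|Y_\delta(x)-az_1|\le C_1a\delta$, where $C_1$ is a large constant. Except with probability $Ch^{-d}e^{-c\Lambda^2}$, the point $x^*$ is kept, and all kept points lie in the nonrandom set

$$X'=\{x\in X:|\varphi_1(x)-z_1|\le2C_1\delta\}.$$

Because $\varphi_1$ increases in $x_1$ at rate at least $1/2$, we have $\#X'\le C\delta h^{-d}=Ch^{-(d-\eta)}$.

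*Second, find the spot.* Let $\hat x$ maximize $y(u_x)$ over the kept points, with $\hat x=z$ if there are none. The ramp contributes $O(ah^{D/2})=o(\sigma)$ to each $y(u_x)$. The spot contributes nothing if $|x-z^*|>C_2h$, for a suitable constant $C_2$. Comparing all these statistics with the level $(1-3\kappa)\sigma t$ and using (20), we get

$$\mathbb P(|\hat x-z^*|>C_2h)\le Ch^{-d}e^{-c\Lambda^2}+e^{-\kappa^2t^2/8}+Ch^{-(d-\eta)}e^{-(1-4\kappa)^2t^2/2}\le h^c .$$

*Third, reconstruct locally.* Let $s=ht^{-\nu}$. Estimate $g$ by $Y_s$ on $B(\hat x,(C_2+2)h)$ and by zero elsewhere. Then project the result onto the $L^2$ ball of radius $\|f_z\|$, which cannot increase the error.

If $|\hat x-z^*|\le C_2h$, the ball used contains the deformed spot and lies in the nonrandom ball $B^*=B(z^*,(2C_2+2)h)$. Also $\operatorname{Lip}g\le C\sigma th^{-1-D/2}$. Since $\nu D=2-2\nu$,

$$\mathbb E\int_{B^*}|Y_s-g|^2\le Ch^d\big(\sigma^2t^2h^{-2-D}s^2+\sigma^2s^{-D}\big)\le Ct^{2-2\nu}\Sigma^2 .$$

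The omitted ramp costs at most $Ca^2$. A failed search costs at most $4\|f_z\|^2h^c$ in expectation. Both are $o(\Sigma^2)$, which proves (19). ∎

Theorems 1 and 3 together show that, for fixed $\epsilon\le\epsilon_0$ and $\sigma\to0$,

$$\inf_{\tilde g}\ \sup_{\text{images }f,\ \|f\|\ge\sigma}\ \frac{\sup_{g\in\mathcal T_\epsilon(f)}\mathbb E_g\|\tilde g-g\|^2}{R_\epsilon(f,\sigma)}\ \asymp\ \Big(\ln\frac1\sigma\Big)^{2/(d+2\alpha+2)},$$

and that wavelet shrinkage attains this order.

For smoother deformations a template can be worth much more. Given $0<\vartheta\le1$, define $R^\vartheta_\epsilon$ in the same way as $R_\epsilon$, but use only those $C^1$ maps in $G_\epsilon$ with $|\nabla\varphi(x)-\nabla\varphi(x')|\le|x-x'|^\vartheta$.

**Theorem 4.** *For each $\vartheta$ there is $c_\vartheta>0$ such that, for all small $\sigma$ and every estimator $\tilde g$, some smooth image $f$ with $\|f\|\ge\sigma$ satisfies $\mathbb E_f\|\tilde g-f\|^2\ge\sigma^{-c_\vartheta}R_\epsilon^\vartheta(f,\sigma)$.*

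*Proof.* Take $h$, $Z$, and $w_z$ as in (18), but with $t=1$. For $\omega\in\{0,1\}^Z$, the image $f=\sum_z(1+\omega_z)w_z$ has $\|f\|^2$ of order $\sigma$ and $\operatorname{Lip}f\le C\sigma^{1/2}/h$. By Lemma 5, one of these images has $\mathbb E_f\|\tilde g-f\|^2\ge c\sigma$. Fix it.

For $\delta<h$, the admissible deformations have a $\delta$-net in $L^\infty(\Omega)$ whose cardinality has logarithm at most $C_\vartheta\delta^{-d/(1+\vartheta)}$ [12]. Among the functions $g'=f\circ\varphi'$ with $\varphi'$ in the net, let $\hat g$ maximize $y(g'*\zeta_\delta)$.

By (5), this statistic estimates $\langle g,g'\rangle$ with bias at most $C\sigma\delta/h$ and standard deviation at most $C\sigma^{3/2}\delta^{-\alpha}$. Moreover $\|g'-g\|^2=2\|f\|^2-2\langle g,g'\rangle$, and this is at most $C\sigma(\delta/h)^2$ for some $g'$. The usual bound for the maximum of Gaussian variables, with $\sigma^{1/2}=h^{\alpha+d/2}$, gives

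$$\mathbb E\|\hat g-g\|^2\le C_\vartheta\,\sigma\Big(\frac\delta h+h^{\alpha+d/2}\,\delta^{-\alpha-d/(2+2\vartheta)}\Big).$$

Take $\delta=h^{1+\kappa}$, with $\kappa>0$ small in terms of $\vartheta$. Both terms in the parentheses are then positive powers of $\sigma$. ∎

## X. EMISSION TOMOGRAPHY AND NOISE REMOVAL

We end with two other settings that appear in [14]. In both, $f$ is an image with $0\le f\le1$ and $\|f\|\ge\sigma$. We use (6) with $m=\lceil\log_2(1/\sigma)\rceil$ and $\gamma=C_3\sigma\Lambda^{1/2}$, where $C_3$ is a large constant. Since $|\theta_\lambda|\le C2^{-kd/2}$, the coefficients with $k\ge m$ again lie below their thresholds.

**Proposition 1.** *Let $A$ be the planar Radon transform, and let $\Phi$ and the $\psi^{(i)}$ be $C^3$. Replace (2) by a Poisson process $\Pi$ on $[0,\pi)\times\mathbb R$ with intensity $\sigma^{-2}(Ag+1)$, where the constant is a known background. Put $y(u)=\sigma^2\int U\,d\Pi-\int U$, understood as a mean-square limit over bounded sets. For $f$, $m$, and $\gamma$ as above, the inequalities of Theorem 1 hold.*

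*Proof.* The data generated by nonnegative $g$ and $g+h$ have Hellinger affinity at least $\exp(-\|Ah\|_{\mathcal Y}^2/(8\sigma^2))$. So the first part of Lemma 5 holds with a smaller constant, and the lower bound follows as before.

The variable $y(u)$ has mean $\langle g,u\rangle$ and variance at most $C\sigma^2|u|_{1/2}^2$. By the Fourier slice theorem and the bound $|\widehat{\psi^{(i)}}(\xi)|\le C(1+|\xi|)^{-3}$, the vaguelette of $\psi_\lambda$ is bounded by $C2^k$.

Let $e_\lambda=y(\psi_\lambda)-\theta_\lambda$. For $k<m$, the variable $e_\lambda/(\sigma2^{k/2})$ is a compensated Poisson integral with variance at most $C$ and jumps at most $C\sigma^{1/2}$. By Bernstein's inequality, its modulus exceeds $x$ with probability at most $2\exp(-cx^2/(1+\sigma^{1/2}x))$. For large $C_3$ this gives

$$\mathbb E\big(|e_\lambda|-\gamma2^{k/2}\big)_+^2\le C\sigma^52^k,$$

and these terms sum to at most $C\sigma^2$. Since $|S_\mu(\theta+e)-\theta|\le\min(|\theta|,2\mu)+(|e|-\mu)_+$, we obtain (7). The rest of the proof is unchanged. ∎

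For noise removal our argument gives a larger logarithmic factor, which we do not claim is sharp.

**Proposition 2.** *Let $A$ be the identity in (2), so that $\alpha=0$, and let $d\ge2$. For $f$, $m$, and $\gamma$ as above,*

$$\sup_{g\in\mathcal T_\epsilon(f)}\mathbb E_g\|\tilde f^*-g\|^2\le C\epsilon^{-2}\Lambda^2R_\epsilon(f,\sigma).$$

*Proof.* Let $g=f\circ\varphi$, and let $\mathcal S$ be the set of dyadic cubes with $\ell(Q)\le1$ and $\operatorname{osc}(g,B_Q)>\gamma$. Inequality (7) holds as before. We argue as in Lemma 3, also allowing as cubes $P$ the boundedly many unit cubes outside $\mathcal S$ for which $B_P$ meets $\Omega$. This bounds the error by $C\gamma^2(1+\#\mathcal S)$.

Since $g$ is bounded, $\mathcal S$ occupies at most $C\Lambda$ levels. One level therefore has at least $c\,\#\mathcal S/\Lambda$ cubes. For each of these, with center $x_Q$, the oscillation of $f$ on $B(\varphi(x_Q),2\rho\ell(Q))$ exceeds $\sigma$. The centers of these balls are $\ell(Q)/2$-separated, so a fixed fraction of them have disjoint dilates $dB$.

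Lemmas 4 and 5 now give $R_\epsilon(f,\sigma)\ge c\epsilon^2\sigma^2\#\mathcal S/\Lambda$. Applied to one fixed ball of volume at least two that contains the unit cube, they also give $R_\epsilon(f,\sigma)\ge c\epsilon^2\sigma^2$. These two bounds prove the claim. ∎
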